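\documentclass[final,leqno]{siamltex}
\usepackage{amssymb,amsmath}
\newtheorem{remark}[theorem]{Remark}

\title{A short proof of the error estimates for optimal control of elliptic
surface PDEs with pointwise bounds on the state}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the finite element error estimates of Ahmad Ali,
Hinze and Kr\"oner for a state constrained linear-quadratic control problem on
a closed surface. It uses neither Lagrange multipliers nor equations with
measure data. The one maximum norm estimate that it needs is proved here as
well, by an energy argument with an explicit test function. The proof also
removes the logarithm from the higher order estimate, and gives that estimate
under an integrability assumption on the optimal control in place of a
differentiability assumption.
\end{abstract}

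\section{Introduction}
The concentration of a substance on a membrane or a fluid interface often has
to stay below a threshold. Steering such a concentration leads to a control
problem for a surface PDE with a pointwise bound on the state. Ahmad Ali, Hinze
and Kr\"oner \cite{AHK} study the model problem with state equation
$-\Delta_Sy+y=Bu$ and constraint $y\le b$. Their main result
\cite[Theorem 7.1]{AHK} says that linear finite elements approximate the
optimal control and state with order $h^{1/2}$, and with order
$h^{3/2-1/s}\sqrt{|\log h|}$ if $Bu\in W^{1,s}(S)$, $1<s<2$.

Their proof follows the Euclidean analysis in \cite{DH,HPUU}. It needs a
measure-valued multiplier, regularity theory and finite element estimates for
equations with measure data, uniform bounds for the discrete multipliers, and
the maximum norm theory of \cite{Schatz,Demlow}. The proof below needs none of
these. It takes as given only elliptic regularity, Sobolev embedding and the
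basic finite element facts (\ref{geo})--(\ref{ritz}), and it has two parts.

In one part, each of the two optimal controls is made feasible for the other
problem by moving it towards a Slater point. This device is known: Meyer
\cite{Meyer} uses it for a Euclidean problem with additional pointwise control
bounds, and comparison arguments of this type go back to Falk \cite{Falk}. In
the present setting only the exact control $u$ is assumed to have extra
regularity, whereas the device calls for the pointwise error of the state
belonging to the discrete control $u_h$. We observe that this error differs
from the one for $u$ by at most $ch\|u-u_h\|_U$, a term which strong convexity
absorbs. A different perturbation approach, based on the optimality system and
an implicit multifunction theorem, is taken in the preprint \cite{Vierling10},
which states first order convergence for a planar problem.

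The other part is the maximum norm estimate. We use the weighted norm technique
of Natterer \cite{Natterer}, Nitsche \cite{Nitsche} and, most closely, Frehse
and Rannacher \cite{FR}. Estimates of this kind are known; see \cite{RS} for
the plane and \cite{Demlow,Kroener} for surfaces. Our argument is short because
the regularized Green's function is replaced by a truncated logarithm of the
distance in $\mathbb{R}^3$, whose derivatives can be read off. The untruncated
logarithm is a known parametrix for $\Delta_S$, see \cite{GO}.

For other control problems on surfaces we refer to \cite{HV}, which treats
elliptic equations with control constraints, and to \cite{Vierling11,HK}, which
treat parabolic equations on evolving surfaces.

Section \ref{s:problem} states the problem and Section \ref{s:fem} lists the
finite element facts that we use. The maximum norm estimate is proved in
Section \ref{s:max}. Section \ref{s:discrete} introduces the discrete control
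problem, and Section \ref{s:error} contains the main theorem.

\section{The optimization problem}\label{s:problem}
Let $S\subset\mathbb{R}^3$ be a smooth closed embedded surface with unit normal
$\nu$. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm
of $L^2(S)$, and $D$ for the covariant derivative. Put $A=-\Delta_S+1$ and
$G=A^{-1}$. Elliptic regularity (see \cite[Chapter 9]{GT}) gives
\begin{equation}\label{reg}
\|Gf\|_{W^{2,q}(S)}\le cq\|f\|_{L^q(S)},\qquad 2\le q<\infty,
\end{equation}
with $c$ independent of $q$. The linear growth in $q$ is that of the
Calder\'on--Zygmund constant. It plays no role for fixed $q$ and is exploited
only in Corollary \ref{cor}.

The data are a Hilbert space $U$, a closed convex set $U_{ad}\subset U$, a
bounded linear operator $B:U\to L^2(S)$, a number $\alpha>0$, elements
$y_0\in L^2(S)$ and $u_0\in U$, and a bounded function $b:S\to\mathbb{R}$. Since
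the discrete problem evaluates $b$ at the nodes, we take $b$ to be defined
everywhere and read inequalities on $S$ pointwise. The problem is
\begin{equation}\label{P}
\begin{aligned}
&\min_{v\in K}\ J(v)=\frac12\|GBv-y_0\|^2+\frac{\alpha}{2}\|v-u_0\|_U^2,\\
&K=\{v\in U_{ad}:GBv\le b\}.
\end{aligned}
\end{equation}
We assume the Slater condition: there are $\bar u\in U_{ad}$ and $\delta>0$ with
\begin{equation}\label{slater}
GB\bar u\le b-2\delta .
\end{equation}
This is the form in which the condition is used in \cite{AHK}. For continuous
$b$ it just says that $GB\bar u<b$. The set $K$ is nonempty, closed and convex,
and $J$ is continuous and strongly convex. So (\ref{P}) has a unique solution
$u$, and we put $y=GBu$.

\section{Finite elements on surfaces}\label{s:fem}
As in \cite{AHK}, let $S_h$ be a polyhedral surface given by a quasi-uniform
triangulation $T_h$ of mesh size $h$, with nodes $x_1,\dots,x_m\in S$, such that
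the closest point projection $\pi:S_h\to S$ is bijective. Throughout, $h$ is
sufficiently small and constants $c$ do not depend on $h$. We use $\pi$ to
identify functions and triangles on $S_h$ with their lifts to $S$, and all
norms are taken on $S$. Let $X_h$ be the space of continuous functions which
are affine on each flat triangle, and let $I_h$ be nodal interpolation. Set
\[
a(v,w)=\int_S\langle Dv,Dw\rangle+vw ,
\]
and let $a_h$ and $(\cdot,\cdot)_h$ be the analogues of $a$ and $(\cdot,\cdot)$
formed with the gradient and the area element of $S_h$.

We use the following standard facts. For $v,w$ in the indicated spaces,
$\tau\in T_h$ and $\chi\in X_h$,
\begin{gather}
\begin{aligned}
|(v,w)-(v,w)_h|&\le ch^2\|v\|\,\|w\|,\\
|a(v,w)-a_h(v,w)|&\le ch^2\|v\|_{H^1}\|w\|_{H^1},
\end{aligned}\label{geo}\\
\|v-I_hv\|_{H^1(\tau)}+\|v-I_hv\|_{L^\infty(\tau)}\le ch\|v\|_{H^2(\tau)},
\label{interp}\\
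\|D\chi\|_{L^\infty}\le ch^{-1}\|\chi\|_{L^\infty},\qquad
|D^2\chi|\le c|D\chi|\ \text{ in }\tau .\label{inverse}
\end{gather}
For (\ref{geo}) see \cite{Dziuk} or \cite[Section 4]{DE}. The other two lines
are the usual statements on a flat triangle \cite[Chapter 4]{BS}, where
$D^2\chi=0$. They carry over by the chain rule, because on each triangle $\pi$
and $\pi^{-1}$ have uniformly bounded first and second derivatives. For the
$a$-orthogonal projection $R_h:H^1(S)\to X_h$, C\'ea's lemma and the
Aubin--Nitsche argument turn (\ref{interp}) into
\begin{equation}\label{ritz}
\|v-R_hv\|+h\|v-R_hv\|_{H^1}\le ch^2\|v\|_{H^2}.
\end{equation}

The discrete solution operator $G_h:L^2(S)\to X_h$ is defined by
\[
a_h(G_hf,\chi)=(f,\chi)_h\qquad\forall\chi\in X_h .
\]
Taking $\chi=G_hf$ shows $\|G_hf\|_{H^1}\le c\|f\|$. The error $e=Gf-G_hf$
satisfies
\[
a(R_he,\chi)=(f,\chi)-(f,\chi)_h+(a_h-a)(G_hf,\chi),\qquad
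e=(Gf-R_hGf)+R_he .
\]
Hence (\ref{geo}) and (\ref{ritz}) give Dziuk's estimates
\begin{equation}\label{energy}
\|R_he\|_{H^1}+\|e\|+h\|e\|_{H^1}\le ch^2\|f\| .
\end{equation}

\section{An $L^\infty$-estimate for FE approximations}\label{s:max}
In this section $c$ is also independent of $q$ and of the point $x_0$ chosen
below. We write $[v]_k$ for the function $(\sum_{j=0}^k|D^jv|^2)^{1/2}$, with
derivatives taken triangle by triangle.

\begin{lemma}\label{l:max}
Let $2\le q<\infty$ and $f\in L^q(S)$. Then
\[
\|Gf-G_hf\|_{L^\infty}\le cq\,h^{2-2/q}\|Gf\|_{W^{2,q}} .
\]
\end{lemma}

\begin{proof}
Put $z=Gf$ and $e=z-G_hf$. We may assume $\|z\|_{W^{2,q}}=1$. Then $\|f\|\le c$,
and $\|z-I_hz\|_{L^\infty}\le ch^{2-2/q}$ by (\ref{interp}) and H\"older's
inequality. Let $\chi=I_hz-G_hf$, let $|\chi|$ attain its maximum at $x_0\in S$,
and set
\[
r(x)=|x-x_0|,\qquad \sigma=(r^2+h^2)^{1/2},\qquad
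\beta=1-\frac1q,\qquad \frac1p=\frac12-\frac1q ,
\]
where $r$ is the distance in $\mathbb{R}^3$. The set $\{r<\rho\}\subset S$ has
area at most $c\rho^2$, so for all $t>0$
\[
\int_S\sigma^{-2-t}\le c\int_0^\infty(\rho^2+h^2)^{-1-t/2}\rho\,d\rho
=\frac{c}{t}\,h^{-t}.
\]
The choices $t=2$, $t=2/q$ and $t=p/q$ give
\begin{equation}\label{weights}
\|\sigma^{-2}\|\le ch^{-1},\qquad
\|\sigma^{\beta-2}\|+\|\sigma^{-\beta}\|_{L^p}\le c\sqrt q\,h^{-1/q}.
\end{equation}
(For $q=2$, where $p=\infty$, use $\sigma\ge h$ for the last norm.)

\emph{Step 1: an explicit test function.}
By (\ref{inverse}) there is a fixed $\kappa\in(0,1]$ such that, with
$\varepsilon=\kappa h$, we have $|\chi-\chi(x_0)|\le\frac12|\chi(x_0)|$ on
$\omega=\{r<\varepsilon\}$. So $\|\chi\|_{L^\infty}$ is at most twice the
modulus of the mean of $\chi$ over $\omega$. Since $e=\chi+(z-I_hz)$ and
$|\omega|\ge\varepsilon^2/c$, it follows that
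\begin{equation}\label{mean}
\|e\|_{L^\infty}\le ch^{2-2/q}+c\,\varepsilon^{-2}\Big|\int_\omega e\Big| .
\end{equation}
Define
\[
g=\log r^2\ \text{ in }S\setminus\omega,\qquad
g=\log\varepsilon^2+\frac{r^2}{\varepsilon^2}-1\ \text{ in }\omega .
\]
Then $g\in C^{1,1}(S)$, $[g]_1\le c\sigma^{-1}$ and $[g]_2\le c\sigma^{-2}$.
As $\Delta_Sx$ is bounded and $(x-x_0)\cdot\nu(x)=O(r^2)$, we have
\begin{align*}
\Delta_Sr^2&=4+2(x-x_0)\cdot\Delta_Sx=4+O(r),\\
|Dr^2|^2&=4r^2-4\big((x-x_0)\cdot\nu\big)^2=4r^2+O(r^4).
\end{align*}
Thus $\Delta_S\log r^2=r^{-2}\Delta_Sr^2-r^{-4}|Dr^2|^2=O(r^{-1})$ for $r>0$,
and
\[
Ag=-4\varepsilon^{-2}\,\mathbf{1}_\omega+O(\sigma^{-1}).
\]
Let $\zeta=g-R_hg$. This function is $a$-orthogonal to $X_h$, so
$(e,Ag)=a(e,g)=a(z,\zeta)+a(R_he,g)$. Therefore
\begin{equation}\label{dual}
\begin{aligned}
4\varepsilon^{-2}\Big|\int_\omega e\Big|
&\le|a(z,\zeta)|+c\big(\|e\|+\|R_he\|_{H^1}\big)\|\sigma^{-1}\|\\
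&\le|a(z,\zeta)|+c\sqrt q\,h^{2-1/q},
\end{aligned}
\end{equation}
by (\ref{energy}), (\ref{weights}) and $\sigma^{-1}\le c\sigma^{\beta-2}$.

\emph{Step 2: a weighted energy estimate.}
Put $N=\|\sigma^\beta[\zeta]_1\|$. On each triangle
$\max\sigma\le c\min\sigma$. By orthogonality and (\ref{interp}), every
continuous, piecewise $H^2$ function $v$ therefore satisfies
\begin{equation}\label{orth}
|a(v,\zeta)|=|a(v-I_hv,\zeta)|\le chN\,\|\sigma^{-\beta}[v]_2\| .
\end{equation}
We apply this twice. First take $v=\sigma^{2\beta}\zeta$. We have
$|D^k\sigma^{2\beta}|\le c\sigma^{2\beta-k}$ for $k=1,2$, and (\ref{inverse})
applied to $R_hg=g-\zeta$ gives $|D^2\zeta|\le c(\sigma^{-2}+|D\zeta|)$. Hence
\[
\sigma^{-\beta}[v]_2\le
c\big(\sigma^{\beta-2}|\zeta|+\sigma^{\beta-1}|D\zeta|+\sigma^{\beta-2}\big),
\]
while the product rule and (\ref{orth}) give
\[
N^2=a(v,\zeta)-\int_S\zeta\langle D\zeta,D\sigma^{2\beta}\rangle
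\le cN\big(h\|\sigma^{-\beta}[v]_2\|+\|\sigma^{\beta-1}\zeta\|\big).
\]
By (\ref{ritz}) and (\ref{weights}),
$\|\zeta\|+h\|\zeta\|_{H^1}\le ch^2\|\sigma^{-2}\|\le ch$. Using $\sigma\ge h$
we conclude that
\[
N\le ch^{-1/q}\big(\|\zeta\|+h\|\zeta\|_{H^1}\big)+ch\|\sigma^{\beta-2}\|
\le c\sqrt q\,h^{1-1/q}.
\]
Now take $v=z$ in (\ref{orth}). H\"older's inequality and (\ref{weights}) yield
\[
|a(z,\zeta)|\le chN\|\sigma^{-\beta}\|_{L^p}\le cq\,h^{2-2/q}.
\]
Together with (\ref{mean}) and (\ref{dual}) this is the assertion.
\end{proof}

\section{Discretization of the optimization problem}\label{s:discrete}
Let $u_{0,h}\in U$ satisfy $\|u_0-u_{0,h}\|_U\le ch$. The discrete problem of
\cite{AHK} is
\begin{equation}\label{Ph}
\begin{aligned}
&\min_{v\in K_h}\ J_h(v)=\frac12\int_{S_h}|G_hBv-y_0|^2
+\frac\alpha2\|v-u_{0,h}\|_U^2,\\
&K_h=\{v\in U_{ad}:(G_hBv)(x_j)\le b(x_j),\ j=1,\dots,m\}.
\end{aligned}
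\end{equation}
Lemma \ref{l:max} with $q=2$ gives
\begin{equation}\label{crude}
\|(G-G_h)Bv\|_{L^\infty}\le ch\|v\|_U\qquad\forall v\in U .
\end{equation}
So $G_hB\bar u\le b-\delta$ for small $h$, by (\ref{slater}). In particular the
closed convex set $K_h$ is nonempty, and (\ref{Ph}) has a unique solution
$u_h$. We put $y_h=G_hBu_h$. The nodal constraints imply $y_h\le I_hb$, and
hence
\begin{equation}\label{theta}
y_h\le b+\theta_h,\qquad\text{where}\quad\theta_h:=\sup_S\,(I_hb-b)\ge0 .
\end{equation}
We have $\theta_h=0$ for constant $b$, and $\theta_h\le ch^{2-2/q}$ for
$b\in W^{2,q}(S)$, $2\le q\le\infty$, by (\ref{interp}).

The next lemma takes the place of the continuous and discrete multipliers.

\begin{lemma}\label{l:slater}
Suppose that $G_hBu\le b+\eta$ and $GBu_h\le b+\eta$ for some $\eta\ge0$. Then
\[
J'(u)(u-u_h)+J_h'(u_h)(u_h-u)\le
\frac{\eta}{\delta}\big(J(\bar u)+J_h(\bar u)\big)\le c\eta .
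\]
\end{lemma}

\begin{proof}
Let $t=\eta/\delta$. Both $GB\bar u$ and $G_hB\bar u$ are at most $b-\delta$, so
\[
\frac{u_h+t\bar u}{1+t}\in K,\qquad\frac{u+t\bar u}{1+t}\in K_h .
\]
Insert the first element into $J'(u)(v-u)\ge0$, which holds for all $v\in K$.
Since $J$ is convex and nonnegative, we get
\[
J'(u)(u-u_h)\le tJ'(u)(\bar u-u)\le t\big(J(\bar u)-J(u)\big)\le tJ(\bar u).
\]
In the same way the second element gives $J_h'(u_h)(u_h-u)\le tJ_h(\bar u)$.
Finally $J_h(\bar u)\le c$, because $\|G_hB\bar u\|\le c\|B\bar u\|$.
\end{proof}

\section{Error estimates}\label{s:error}
Parts (i) and (ii) of the following theorem are the two assertions of
\cite[Theorem 7.1]{AHK}. The conditions on $\theta_h$ are discussed in Remark
\ref{r:b}.

\begin{theorem}\label{main}
Let $u$ solve (\ref{P}) and let $u_h$ solve (\ref{Ph}). Let $2\le q<\infty$ be
such that $Bu\in L^q(S)$; the value $q=2$ is always allowed. Then, with $c$
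independent of $h$ and $q$,
\begin{equation}\label{general}
\|u-u_h\|_U+\|y-y_h\|_{H^1}\le
c\Big(h+q\,h^{1-1/q}\|Bu\|_{L^q}^{1/2}+\theta_h^{1/2}\Big).
\end{equation}
In particular the following hold.

(i) If $\theta_h\le ch$, then
\[
\|u-u_h\|_U+\|y-y_h\|_{H^1}\le ch^{1/2}.
\]

(ii) If $Bu\in W^{1,s}(S)$ with $1<s<2$, and $\theta_h\le ch^{3-2/s}|\log h|$,
then
\[
\|u-u_h\|_U+\|y-y_h\|_{H^1}\le c_s\,h^{3/2-1/s}\sqrt{|\log h|}.
\]
If $\theta_h\le ch^{3-2/s}$, the logarithm can be omitted.
\end{theorem}

\begin{proof}
Put $w=u_h-u$ and $E=\|(G-G_h)Bu\|_{L^\infty}$. Applying (\ref{crude}) to $w$
gives
\[
\|(G-G_h)Bu_h\|_{L^\infty}\le E+ch\|w\|_U .
\]
Since $y\le b$ and $y_h\le b+\theta_h$, Lemma \ref{l:slater} applies with
$\eta=E+ch\|w\|_U+\theta_h$. Moreover, by (\ref{geo}) and (\ref{energy}),
\begin{align*}
\big(J'(u)-J_h'(u)\big)w
&=(GBu-y_0,GBw)-(G_hBu-y_0,G_hBw)_h\\
&\qquad+\alpha(u_{0,h}-u_0,w)_U\ \le\ ch\|w\|_U .
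\end{align*}
Adding this to the inequality of Lemma \ref{l:slater} and using the strong
convexity of $J_h$, we obtain
\[
\alpha\|w\|_U^2\le\big(J_h'(u_h)-J_h'(u)\big)w
\le c\big(E+\theta_h+h\|w\|_U\big).
\]
Young's inequality gives $\|w\|_U^2\le c(h^2+E+\theta_h)$. For the states,
(\ref{energy}) and the stability of $G_h$ give
\[
\|y-y_h\|_{H^1}\le\|(G-G_h)Bu\|_{H^1}+\|G_hBw\|_{H^1}\le c(h+\|w\|_U).
\]
By Lemma \ref{l:max} and (\ref{reg}), $E\le cq^2h^{2-2/q}\|Bu\|_{L^q}$. This
proves (\ref{general}).

For (i) take $q=2$. For (ii) take $q=2s/(2-s)$, so that
$W^{1,s}(S)\subset L^q(S)$ and $1-1/q=3/2-1/s$.
\end{proof}

We also recover \cite[Corollary 7.2]{AHK}, without its hypothesis that the
functions $Bu_h$ are uniformly bounded.

\begin{corollary}\label{cor}
If $Bu\in L^\infty(S)$ and $\theta_h\le ch^2|\log h|^2$, then
\[
\|u-u_h\|_U+\|y-y_h\|_{H^1}\le ch|\log h| .
\]
\end{corollary}

\begin{proof}
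Take $q=|\log h|$ in (\ref{general}). Then $h^{-1/q}$ and $\|Bu\|_{L^q}$ are
bounded independently of $h$.
\end{proof}

\begin{remark}\label{r:b}
{\rm
In \cite{AHK} the bound is introduced as $b\in L^\infty(S)$, but the proof of
Theorem 7.1 there treats $\|I_hb-b\|_{L^\infty}$ as a term of order $h^2$. That
property implies every condition on $\theta_h$ made above.

Some such condition is necessary, even for H\"older continuous $b$. Let
$U=U_{ad}=\mathbb{R}$, let $Bv$ be the constant function $v$, and let
$y_0\equiv1$, $u_0=u_{0,h}=1$ and $b(x)=|x-x_*|^\gamma$, where $x_*\in S$ and
$0<\gamma<\frac12$. Then $GBv=G_hBv\equiv v$, and $\bar u=-1$ is a Slater point.
The solutions are $u=0$ and, for small $h$, $u_h=\min_j|x_j-x_*|^\gamma$. If the
nodes keep a distance of order $h$ from $x_*$, which on a sphere can be arranged
by rotating each mesh, then $|u-u_h|\ge h^\gamma/c$. So the rates in (i) and
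(ii) both fail, although $Bu=0$ is smooth.
}
\end{remark}

\begin{thebibliography}{99}

\bibitem{AHK}
A.~Ahmad Ali, M.~Hinze and H.~Kr\"oner,
{\em Optimal control of elliptic surface PDEs with pointwise bounds on the
state}, arXiv:1606.03025, 2016.

\bibitem{BS}
S.~C. Brenner and L.~R. Scott,
{\em The Mathematical Theory of Finite Element Methods}, 3rd ed., Springer,
2008.

\bibitem{DH}
K.~Deckelnick and M.~Hinze,
{\em A finite element approximation to elliptic control problems in the
presence of control and state constraints}, Hamburger Beitr\"age zur
Angewandten Mathematik 2007-01, 2007.

\bibitem{Demlow}
A.~Demlow,
{\em Higher-order finite element methods and pointwise error estimates for
elliptic problems on surfaces}, SIAM J. Numer. Anal., 47 (2009), pp.~805--827.

\bibitem{Dziuk}
G.~Dziuk,
{\em Finite elements for the Beltrami operator on arbitrary surfaces}, in
Partial Differential Equations and Calculus of Variations, Lecture Notes in
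Math. 1357, Springer, 1988, pp.~142--155.

\bibitem{DE}
G.~Dziuk and C.~M. Elliott,
{\em Finite element methods for surface PDEs}, Acta Numer., 22 (2013),
pp.~289--396.

\bibitem{Falk}
R.~S. Falk,
{\em Approximation of a class of optimal control problems with order of
convergence estimates}, J. Math. Anal. Appl., 44 (1973), pp.~28--47.

\bibitem{FR}
J.~Frehse and R.~Rannacher,
{\em Eine $L^1$-Fehlerabsch\"atzung f\"ur diskrete Grundl\"osungen in der
Methode der finiten Elemente}, Bonner Math. Schriften, 89 (1976), pp.~92--114.

\bibitem{GT}
D.~Gilbarg and N.~S. Trudinger,
{\em Elliptic Partial Differential Equations of Second Order}, Springer, 1998.

\bibitem{GO}
T.~Goodwill and M.~O'Neil,
{\em A parametrix method for elliptic surface PDEs}, arXiv:2401.12501, 2024.

\bibitem{HK}
M.~Hinze and H.~Kr\"oner,
{\em Variational discretization of parabolic control problems on evolving
surfaces with pointwise state constraints}, arXiv:1604.07658, 2016.

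\bibitem{HPUU}
M.~Hinze, R.~Pinnau, M.~Ulbrich and S.~Ulbrich,
{\em Optimization with PDE Constraints}, Springer, 2009.

\bibitem{HV}
M.~Hinze and M.~Vierling,
{\em Optimal control of the Laplace--Beltrami operator on compact surfaces:
concept and numerical treatment}, arXiv:1101.1385, 2011.

\bibitem{Kroener}
H.~Kr\"oner,
{\em $L^\infty$-error estimate for the finite element method on two dimensional
surfaces}, arXiv:1508.06035, 2015.

\bibitem{Meyer}
C.~Meyer,
{\em Error estimates for the finite-element approximation of an elliptic
control problem with pointwise state and control constraints}, Control
Cybernet., 37 (2008), pp.~51--85.

\bibitem{Natterer}
F.~Natterer,
{\em \"Uber die punktweise Konvergenz finiter Elemente}, Numer. Math., 25
(1975), pp.~67--77.

\bibitem{Nitsche}
J.~Nitsche,
{\em $L_\infty$-convergence of finite element approximations}, in Mathematical
Aspects of Finite Element Methods, Lecture Notes in Math. 606, Springer, 1977,
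pp.~261--274.

\bibitem{RS}
R.~Rannacher and R.~Scott,
{\em Some optimal error estimates for piecewise linear finite element
approximations}, Math. Comp., 38 (1982), pp.~437--445.

\bibitem{Schatz}
A.~H. Schatz,
{\em Pointwise error estimates and asymptotic error expansion inequalities for
the finite element method on irregular grids: Part I. Global estimates}, Math.
Comp., 67 (1998), pp.~877--899.

\bibitem{Vierling10}
M.~Vierling,
{\em An optimal order error estimate for the variational discretization of
optimal control problems in the presence of pointwise control and state
constraints}, arXiv:1003.1884, 2010.

\bibitem{Vierling11}
M.~Vierling,
{\em Control-constrained parabolic optimal control problems on evolving
surfaces: theory and variational discretization}, arXiv:1106.0622, 2011.

\end{thebibliography}
\end{document}
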